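# Noise-induced barriers for Particle-SDCA: A sharp $n^{-2/5}$ regularization threshold in mean field least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle-SDCA (Oko et al., 2022) minimizes the entropy-regularized empirical risk of a mean field network at a linear rate, but its sampling cost is only bounded by $e^{O(1/\lambda)}$, where $\lambda$ is the regularization strength. We determine how much of this cost disappears when the noise-free problem is easy. We consider the squared loss, $n$ examples, bounded neurons and $1/n\le\lambda\le1$. The governing exponent is
$$\Lambda=\min\{n^{-1/2}\lambda^{-3/2},\;n^{-1}\lambda^{-5/2}\}.$$
Suppose the labels carry independent bounded noise, and the optimum for the mean labels is dominated by a tractable distribution. Then $e^{O(\Lambda)}$ times polynomially many particles suffice, apart from a logarithmic loss in the exponent in a narrow window near $\lambda=n^{-1/2}$. Conversely, for large $\Lambda$, every algorithm with black-box access to smooth neurons needs $e^{\Omega(\Lambda)}$ queries to reach a duality gap of order $\lambda^2\Lambda^2$, even if the noise-free optimum is a standard Gaussian. Hence the threshold for polynomial cost is $\lambda=n^{-2/5}$. Random coordinate selection creates the same barrier for the integrals along the run, even if every full-batch iterate is Gaussian. Damping removes this second barrier at the price of replacing the iteration factor $n+\lambda^{-1}$ by $n+\lambda^{-5/2}$, and the exponent $5/2$ is optimal for constant step sizes.

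## 1 Introduction

With entropy regularization, training a mean field two-layer network is a convex problem over distributions of neurons. Oko et al. (2022) apply stochastic dual coordinate ascent (SDCA; Shalev-Shwartz & Zhang, 2013) to its finite dimensional dual. Their method, P-SDCA, reduces the error by a constant factor every $n+1/\lambda$ coordinate updates. Each update requires an integral against a Gibbs distribution, which is approximated by re-weighted particles.

The expensive part is to produce these particles. The available lower bound on the log-Sobolev constant of the Gibbs distributions is exponentially small in $1/\lambda$, and Oko et al. ask whether additional structure improves it. The natural structure to assume concerns an idealized problem, such as the problem with noise-free labels or the trajectory of a full-batch method. However, P-SDCA runs on noisy labels, and it creates further noise by choosing coordinates at random. Both kinds of noise are frozen into the potential while the sampler runs.

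How large must $\lambda$ be for this noise to be harmless? At a fixed neuron, the noise changes the log-density by about $1/(\lambda\sqrt n)$, which suggests $\lambda\gtrsim n^{-1/2}$. A uniform bound derived from the usual $1/(n\lambda)$ estimation rate asks for $\lambda\gtrsim n^{-1/3}$. We show that the answer lies strictly between the two.

**Our contribution.** All results concern the squared loss, bounded neurons and $1/n\le\lambda\le1$. The lower bounds assume that $\Lambda$ exceeds an absolute constant. Table 1 summarizes the rates.

- Under label noise, every black-box algorithm needs $e^{\Omega(\Lambda)}$ queries to reach a duality gap of order $\lambda^2\Lambda^2$, although the noise-free optimum is Gaussian. We also give a two-layer network, with a specially chosen activation, whose optimum has log-Sobolev constant $O(\lambda^{-1}e^{-c\Lambda})$ (Theorem 1).
- Computing the integrals along a run of SDCA to accuracy of order $\lambda\Lambda$ can require $e^{\Omega(\Lambda)}$ queries, although the optimum and all full-batch iterates are Gaussian. The bound extends to every smaller constant step size, with a correspondingly smaller exponent (Theorem 2).
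- We prove dimension-free Rényi divergence bounds, and hence particle bounds, with the same exponent outside a logarithmic window (Theorem 3 and Corollary 1). For coordinate noise they match over the time horizon of the lower bound.

| $\lambda=n^{-b}$ | General exponent (Oko et al.) | Exponent for an easy noise-free problem | Gap at which the lower bound applies |
|---|---|---|---|
| $0<b\le2/5$ | $O(n^b)$ | $O(1)$ | none |
| $2/5<b\le1/2$ | $O(n^b)$ | $\Theta(n^{5b/2-1})$ | $cn^{3b-2}$ |
| $1/2\le b\le1$ | $O(n^b)$ | $\Theta(n^{(3b-1)/2})$ | $cn^{b-1}$ |

Table 1: Logarithm of the query cost under label noise, ignoring polynomial factors in the cost, for fixed $b$ and large $n$.

In particular, Oko et al. point to $\lambda=n^{-1/2}$ as sufficient for $O(n^{-1/2})$ generalization error. At this value, reaching a duality gap of $cn^{-1/2}$ can take $e^{\Omega(n^{1/4})}$ queries, even with a Gaussian noise-free optimum.

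## 2 Preliminaries

For $u,v\in\mathbb R^n$, let $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The ordinary Euclidean norm is $|\cdot|$. We write $E_p$ for integration over the parameter $\theta\sim p$, and $\mathbb E$ for expectation over labels, coordinates and particles. The letters $c,C$ denote positive absolute constants that may change between lines. The Rényi divergence of order two is $R(p\|q)=\log E_q(dp/dq)^2$.

Let $h(\theta)=(h_i(\theta))_{i=1}^n\in[-1,1]^n$ be the outputs of a neuron on the inputs, let $y\in[-1,1]^n$, and let $\mu$ be the standard Gaussian. The objective is
$$P(p)=\tfrac12\|E_ph-y\|^2+\lambda\,\mathrm{KL}(p\|\mu),\qquad 1/n\le\lambda\le1 .$$
This is the objective of Oko et al. with $\lambda_2=\lambda$ and $\lambda_1=\lambda/2$. Other values of $\lambda_1$ correspond to rescaling $\theta$. Define
$$p[g]\propto e^{-\langle g,h\rangle/\lambda}\mu,\qquad F(g)=E_{p[g]}h,\qquad \Sigma(g)v=\mathrm{Cov}_{p[g]}(h,\langle h,v\rangle).$$
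Then $0\preceq\Sigma(g)\preceq I$. The dual objective
$$D(g)=-\tfrac12\|g\|^2-\langle g,y\rangle-\lambda\log E_\mu e^{-\langle g,h\rangle/\lambda}$$
has gradient $F(g)-y-g$ and Hessian $-I-\Sigma(g)/\lambda$. Its maximizer satisfies $g^*=F(g^*)-y$, and the primal optimum is $p^*=p[g^*]$. Direct substitution shows that the duality gap $P(p[g])-D(g)$ equals $\frac12\|\nabla D(g)\|^2$. Therefore
$$\tfrac12\|g-g^*\|^2\le P(p[g])-D(g)\le2\lambda^{-2}\|g-g^*\|^2. \tag{1}$$

**Coordinate ascent.** Fix $N\ge n+1/\lambda$ and start from $g_0=0$. At step $t$, an estimate $\hat F_t\in[-1,1]^n$ of $F(g_t)$ is formed. Then $i_t$ is drawn uniformly from $[n]$, independently of the past, and
$$g_{t+1}=g_t+\frac nN(\hat F_t-y-g_t)_{i_t}e_{i_t}. \tag{2}$$
For $N=n+1/\lambda$ and a weighted particle average $\hat F_t$, this is the P-SDCA update. Larger $N$ means damping. The full-batch counterpart is
$$\bar g_0=0,\qquad \bar g_{t+1}=\bar g_t+\frac1N\big(F(\bar g_t)-y-\bar g_t\big).$$
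Every update is a convex combination, so $\|g_t\|_\infty\le2$.

We call step $t$ *$\delta$-accurate* if $\|\hat F_t-F(g_t)\|_\infty\le\delta$. By coordinate-wise smoothness, such a step increases $D$ by at least $((\nabla D(g_t))_{i_t}^2-\delta^2)/(2N)$. If all steps are $\delta$-accurate, strong concavity gives
$$\mathbb E[D(g^*)-D(g_t)]\le2e^{-t/N}+\delta^2/2. \tag{3}$$

**Queries.** A query at $\theta$ returns the values and all derivatives of all $h_i$ at $\theta$. Algorithms may be randomized and adaptive, and they know the labels and the family of instances.

**The exponent.** For $N\ge n$, put
$$\rho_N=\frac1{\lambda\sqrt N},\qquad \Lambda_N=\frac{\min\{\rho_N,\rho_N^2\}}{\sqrt\lambda},\qquad
\Lambda_N^+=\begin{cases}\rho_N^2/\sqrt\lambda,&\rho_N\le\dfrac1{256\log(2/\lambda)},\\[2mm] \rho_N/\sqrt\lambda,&\text{otherwise.}\end{cases}$$
We have $\rho_N^2\le\Lambda_N\le\Lambda_N^+\le1/\lambda$. Moreover, $\Lambda_N^+=\Lambda_N$ outside the window $1<N\lambda^2<(256\log(2/\lambda))^2$. Inside it, their ratio is at most $256\log(2/\lambda)$. We take $N=n$ for label noise, and omit the subscript when it is clear.

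## 3 Proposed construction

### 3.1 Neurons and mechanism

Let $4\mid n$ and write $\theta=(r,v,z)$. Set
$$\alpha(r)=\frac{3+\tanh r}4,\qquad a=\frac{\sqrt\lambda\max\{1,\rho\}}{100}\le\frac1{100}.$$
The amplitude $a$ is chosen so that
$$a\Lambda=\rho^2/100,\qquad a\min\{1,\rho^2\}=\lambda\Lambda/100. \tag{4}$$
There are two kinds of examples.

**(1) Noise examples.** Half of the examples are split into groups, which are either all singletons or all pairs. Every example in group $j$ has neuron $\alpha(r)\phi(v_j)$. Here $|\phi|\le1$, and under the standard Gaussian $\phi$ has mean zero and variance at least $1/200$.

**(2) Probes.** The other half all have neuron $H=\alpha(r)(a-\beta(z))$, where $|\beta|\le1/2$ and $0\le E_\mu\beta\le a$. Their label is $y_0=E_\mu H\in[0,3a/4]$.

For a dual vector $g$, define
$$u_j=\frac1{n\lambda}\sum_{i\in\text{group }j}g_i,\qquad Q=\sum_ju_j^2,\qquad U=\frac1{n\lambda}\sum_{i\text{ probe}}g_i.$$
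Then $\langle g,h\rangle/\lambda=\alpha(r)\sum_ju_j\phi(v_j)+UH$.

Informally, the construction works as follows. Noise makes $Q$ of order $\rho^2$. Integrating out $v$ then favors large $\alpha(r)$, whatever the signs of the $u_j$. This shifts the mean of the probes, and their dual variables respond until $U$ is of order
$$\min\{\rho^2/a,\;a\min\{1,\rho^2\}/\lambda\}\asymp\Lambda .$$
That response multiplies the density by $e^{\Omega(\Lambda)}$ wherever $\beta=1/2$. A region of exponentially small prior mass thus becomes relevant. The following lemma contains the estimates we need.

**Lemma 1.** *There is an absolute constant $c_1\in(0,1]$ such that the following hold whenever $\|g\|_\infty\le2$.*

1. *If $i$ belongs to group $j$, then $|F_i(g)|\le|u_j|$.*
2. *Let $A$ be a set of values of $z$, of positive measure, on which $\beta=0$. If $U\le0$, then $E_{p[g]}[H\mid A]\ge3a/4$. If $Q\ge10^{-4}\rho^2$ and $U\le c_1\Lambda$, then $E_{p[g]}[H\mid A]\ge3a/4+c_1\lambda\Lambda$.*
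3. *If $k\ge1$, $\mu(\beta=1/2)\ge e^{-20k}$ and $U\ge200k$, then $E_{p[g]}H\le-1/10$.*

From now on, $c_2=c_1/1000$ and $k=\lfloor c_2\Lambda/200\rfloor$. We assume that $\Lambda$ is large enough that $k\ge4$.

### 3.2 Two choices of the rare region

**Black-box family.** Take $\phi=\tanh$ and $z\in\mathbb R^k$. Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[8,\infty)$. The family consists of $\beta=0$ and the functions
$$\beta_\zeta(z)=\tfrac12\omega(|z-\zeta|^2/k)-\tfrac12\omega(|z+\zeta|^2/k),\qquad\zeta\in\{-6,6\}^k .$$
All members are odd, so $y_0=3a/4$ throughout the family. The first and second derivatives of the neurons are bounded by an absolute constant. Thus Assumptions 1 and 2 of Oko et al. hold.

**Two-layer network.** Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,1]$ and to $1/2$ on $[2,\infty)$. Its Gaussian mean $\bar\psi$ exceeds $1/100$. Put
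$$\sigma(t)=a-\psi(t)+(1-a/\bar\psi)\psi(-t),\qquad h_\theta(x)=\alpha(r)\sigma(w^\top x),\qquad w=(v,z),\quad z\in\mathbb R .$$
The input of group $j$ is the unit vector of the coordinate $v_j$. The probe input is $k^{-1/2}$ times the unit vector of $z$. This gives $\phi=\sigma$ and $\beta(z)=a-\sigma(z/\sqrt k)$.

The Gaussian mean of $\sigma$ is zero. Its variance is at least $1/200$, because $\sigma\le-0.49$ on $[2,\infty)$. Also $E_\mu\beta=(a/\bar\psi)E_\mu\psi(z/\sqrt k)\in[0,a]$, as required.

## 4 Complexity analysis

We first consider label noise. The log-Sobolev constant $c_{\rm LS}(p)$ is the largest number with $\mathrm{Ent}_p(f^2)\le2c_{\rm LS}^{-1}E_p|\nabla f|^2$ for all smooth $f$.

**Theorem 1.** *Let $4\mid n$, $1/n\le\lambda\le1$ and $\Lambda_n\ge C$. Use singleton groups, labeled by independent uniform signs. The optimum for the mean labels is then $\mu$, and the following hold.*

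*(a) Suppose that an algorithm makes at most $q$ queries and, on every member of the black-box family, outputs $\hat g$ with $\|\hat g-g^*\|\le c\lambda\Lambda_n$ with probability at least $3/4$. Then $q\ge e^{c\Lambda_n}$. In particular, this applies to reaching duality gap $c^2\lambda^2\Lambda_n^2/2$.*

*(b) For the two-layer network and every realization of the signs,*
$$R(p^*\|\mu)\ge c\Lambda_n-2\log(2/\lambda),\qquad c_{\rm LS}(p^*)\le8\lambda^{-1}e^{-c\Lambda_n}.$$

Since $F(g^*)=g^*+y$, part (a) also applies to estimating the optimal predictions on the training set. It places no restriction on the optimization method.

The next result shows that SDCA can create the same barrier by itself.

**Theorem 2.** *Let $4\mid n$, $1/n\le\lambda\le1$, $N\ge n+1/\lambda$ and $\Lambda_N\ge C$. Use the black-box family with pairs, each labeled $+1,-1$. Then $p^*=p[\bar g_t]=\mu$ for all $t$.*

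*Suppose that a procedure supplies the estimates in (2) for the first $\lceil N\rceil$ steps using at most $q$ queries in total. If, on every member of the family, all these steps are $c\lambda\Lambda_N$-accurate with probability at least $3/4$, then $q\ge e^{c\Lambda_N}$.*

For P-SDCA we have $n\le N\le2n$, so $\Lambda_N\asymp\Lambda_n$. The required accuracy is no finer than order $\lambda$. A sampler with polylogarithmic dependence on the accuracy, such as MALA in Proposition 2 of Oko et al., must therefore pay the exponential factor elsewhere in its bound.

**Remark 1.** Theorem 2 concerns the integrals that P-SDCA prescribes. It does not assert that a run with incorrect integrals fails to approach the optimum. Theorem 1(a) has no such qualification.

We now show that neither construction can be substantially improved. No smoothness is needed here, and the dimension of $\theta$ is arbitrary.

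**Theorem 3.** *Let $|h_i|\le1$ and $1/n\le\lambda\le1$.*

*(a) Suppose that the labels are independent and lie in $[-1,1]$. Let $\bar p$ be the optimum for their means. With probability at least $0.99$,*
$$R(p^*\|\bar p)\le C(1+\Lambda_n^+).$$

*(b) Fix the labels, $N\ge n+1/\lambda$ and an integer $T\ge N$. If the first $T$ steps of (2) are always $\delta$-accurate, then with probability at least $0.99$,*
$$\max_{t\le T}R(p[g_t]\|p[\bar g_t])\le C\sqrt{T/N}\,(1+\Lambda_N^++\delta/\lambda)+\log T .$$

**Corollary 1.** *Let $\nu$ be a distribution with a known positive density from which we can sample.*

*(a) In Theorem 3(a), suppose that $\bar p\le K\nu$. Then*
$$M\ge K\lambda^{-2}\epsilon_P^{-1}e^{C(1+\Lambda_n^+)}$$
*particles from $\nu$, drawn once and re-weighted, yield duality gap at most $\epsilon_P$ with probability at least $0.98$.*

*(b) Let $T\ge N$, suppose that $p[\bar g_t]\le K\nu$ for all $t\le T$, and let $\delta\le\lambda\max\{1,\Lambda_N\}$. Re-weighting*
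$$M\ge nT^2K\delta^{-2}\exp\big(C\sqrt{T/N}\,(1+\Lambda_N^+)\big)$$
*fresh particles from $\nu$ at each step makes the first $T$ steps $\delta$-accurate with probability at least $0.98$.*

The instances of Theorems 1 and 2 satisfy these hypotheses with $\nu=\mu$ and $K=1$. The upper and lower bounds therefore refer to the same classes. The proofs are in Appendices A–C.

**Total complexity.** Assume that the full-batch path is dominated as in Corollary 1(b), and take $N=n+\lambda^{-5/2}$. Then $\Lambda_N^+=O(1)$. For $\epsilon_P\le1$, choose $\delta=c\lambda\sqrt{\epsilon_P}$. By (1), (3) and Corollary 1(b),
$$O\Big((n+\lambda^{-5/2})\log\frac2{\lambda\epsilon_P}\Big)$$
coordinate updates reach gap $\epsilon_P$ with constant probability. Each uses a number of particles polynomial in $n$, $K$ and $1/\epsilon_P$.

Conversely, if $n+1/\lambda\le N\le\lambda^{-5/2+b}$ for a fixed $b>0$, Theorem 2 gives a cost of $\exp(c\lambda^{-\min\{b,1/4\}})$ for small $\lambda$. Thus no constant step size improves the exponent $5/2$ while keeping the integrals tractable on this class.

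## 5 Additional related works

The closest work is Oko et al. (2022), which builds on particle dual averaging (Nitanda et al., 2021). Convergence of mean field Langevin dynamics is usually derived from a log-Sobolev inequality that is uniform over a family of proximal Gibbs distributions (Nitanda et al., 2022; Chizat, 2022). Our assumptions concern only the noise-free optimum or the full-batch path, so our lower bounds do not conflict with those results. Wang et al. (2024) obtain a polynomial log-Sobolev constant at the optimum of a bilevel problem with a single-neuron teacher. Theorem 1 shows that, for our objective, such a property need not survive label noise. Aminian et al. (2023) prove $O(1/n)$ generalization bounds for KL-regularized mean field learning. Those bounds control risks, whereas re-weighting is sensitive to the tails of the density ratio.

Hiding a small region is a standard device in lower bounds for nonconvex optimization and sampling (Ma et al., 2019). Here the region is irrelevant to the idealized problem, and the issue is how strongly noise can amplify it. Lower bounds for subsampled MCMC (Johndrow et al., 2020) concern noise inside the sampler, while our samplers may evaluate the potential exactly.

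The upper bound uses the three-point identity for relative entropy (Chen & Teboulle, 1993) and the decomposition of a stochastic iteration into a linear part and a remainder (Polyak & Juditsky, 1992). The passage from Rényi divergence to particle counts is due to Agapiou et al. (2017).

## 6 Conclusion

For mean field least squares, an easy noise-free problem lowers the exponent of the sampling cost from $1/\lambda$ to $\Lambda$, and in the black-box model it lowers it no further. Coordinate noise obeys the same law as label noise.

Several questions remain. Our bounds differ by a logarithmic factor in the exponent inside the window of Section 2. The lower bound for all algorithms uses black-box neurons, and our network example uses an activation that depends on $n$ and $\lambda$ through $a$. We have not treated other losses or random reshuffling of coordinates.

# Appendix

## A Lower bound under label noise (Proof of Theorem 1)

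### A.1 Proof of Lemma 1

Let $\kappa(t)=\log E_\mu e^{-t\phi(v_1)}$. Then $\kappa'(0)=0$ and $e^{-2|t|}/200\le\kappa''(t)\le1$. Note that $|u_j|\le4$ and $1/2\le\alpha\le1$.

**Part 1.** Given $r$, the mean of $\phi(v_j)$ under $p[g]$ is $-\kappa'(\alpha u_j)$. Its absolute value is at most $|u_j|$.

**Part 2.** Condition on $z\in A$ and integrate out $v$. The law of $\alpha$ is its prior law tilted by $e^{\Psi(\alpha)}$, where
$$\Psi(\alpha)=\sum_j\kappa(\alpha u_j)-aU\alpha,\qquad \Psi'(\alpha)=\sum_ju_j\kappa'(\alpha u_j)-aU\ge cQ-aU .$$
Suppose that $\Psi'\ge s\ge0$. Tilting by an increasing function increases the mean. Hence the mean of $\alpha$ is at least its mean under the tilt $e^{\min\{s,1\}\alpha}$. The variance of $\alpha$ under the tilts $e^{t\alpha}$, $0\le t\le1$, is bounded below, so that mean is at least $3/4+c\min\{s,1\}$.

If $U\le0$, take $s=0$. If $Q\ge10^{-4}\rho^2$ and $U\le c_1\Lambda$ with $c_1$ small, the first identity in (4) permits $s=c\rho^2$. Since $H=a\alpha$ on $A$, the second identity gives the claim after decreasing $c_1$ if necessary.

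**Part 3.** Given $r$, the law of $z$ is the Gaussian tilted by $e^{U\alpha\beta}$. The conditional probability of $\{\beta\le1/4\}$ is at most
$$e^{-U\alpha/4+20k}\le e^{-5k}<0.007 .$$
Thus the conditional mean of $\beta$ exceeds $0.24$, and $E_{p[g]}H\le\frac12(0.01-0.24)<-1/10$. ∎

### A.2 Hiding the rare region

**Lemma 2.** *Every $\beta_\zeta$, and the function $\beta$ of the two-layer network, satisfy $\mu(\beta=1/2)\ge e^{-20k}$. Moreover, if $\zeta$ is uniform, the runs of a $q$-query procedure on $\beta=0$ and on $\beta_\zeta$ can be coupled to agree with probability at least $1-2qe^{-3k/8}$.*

*Proof.* For a centrally symmetric set $S$, Jensen's inequality gives $\mu(S+\zeta)\ge e^{-|\zeta|^2/2}\mu(S)$. Hence
$$\mu(\beta_\zeta=1/2)\ge e^{-18k}\mu(|z|\le2\sqrt k)\ge\tfrac34e^{-18k}.$$
For the network, $\mu(z\ge2\sqrt k)\ge(2\pi)^{-1/2}e^{-(2\sqrt k+1)^2/2}\ge e^{-20k}$.

A query can distinguish $\beta_\zeta$ from zero only if its $z$-component is within $3\sqrt k$ of $\zeta$ or $-\zeta$. Since $|\zeta|^2=36k$, this forces $z\ne0$ and $|\zeta^\top z|/|z|\ge\sqrt{27k}$. For fixed $z$, Hoeffding's inequality bounds the probability of this event by $2e^{-3k/8}$. Use the same labels and random choices in both runs. The run on $\beta=0$ is independent of $\zeta$, so a union bound over its queries completes the proof. ∎

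### A.3 Completion of the proof

The mean labels equal $E_\mu h$. Their dual optimum is therefore zero, and their primal optimum is $\mu$.

Fix any signs and evaluate $Q$ and $U$ at $g^*$. For a noise example, optimality and Lemma 1(1) give
$$1=|y_i|\le|g_i^*|+|F_i(g^*)|\le\Big(1+\frac1{n\lambda}\Big)|g_i^*|\le2|g_i^*|.$$
Thus $Q\ge\rho^2/8$. All probe coordinates of $g^*$ equal
$$2\lambda U=E_{p^*}H-y_0. \tag{5}$$

If $\beta=0$, either $U>c_1\Lambda$, or Lemma 1(2) and (5) give $2\lambda U\ge c_1\lambda\Lambda$. In both cases,
$$U\ge c_1\Lambda/2. \tag{6}$$
For $\beta_\zeta$ or for the network, $U\ge200k$ would make the right side of (5) negative, by Lemmas 1(3) and 2. Hence in these cases
$$U<200k\le c_2\Lambda. \tag{7}$$

**Part (a).** By (5)–(7), the dual optima for $\beta=0$ and $\beta_\zeta$ are at distance at least $c_1\lambda\Lambda/3$. No output is within $c_1\lambda\Lambda/7$ of both. In the coupling of Lemma 2, both runs succeed with probability at least $1/2$, and then they must differ. Thus $2qe^{-3k/8}\ge1/2$. The statement about the duality gap follows from (1).

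**Part (b).** Let $A=\{|z|\le\sqrt k\}$, on which $\beta=0$. Equations (5) and (7) and Lemma 1(2) imply
$$2c_2\lambda\Lambda\ge E_{p^*}H-y_0\ge c_1\lambda\Lambda-2p^*(A^c).$$
Consequently $p^*(A^c)\ge c_1\lambda\Lambda/4\ge\lambda$. By Cauchy–Schwarz,
$$e^{R(p^*\|\mu)}\ge\frac{p^*(A^c)^2}{\mu(A^c)}\ge\frac{\lambda^2e^{k/2}}2 .$$

For the log-Sobolev constant, let $f$ equal zero on $\{|z|\le\sqrt k/2\}$, equal one on $A^c$, and be linear in $|z|$ in between. Given $A$, the law of $z$ under $p^*$ is the standard Gaussian conditioned on $A$. Since $k\ge4$,
$$\mathrm{Var}_{p^*}f\ge p^*(f=0)\,p^*(f=1)\ge\tfrac12\lambda\,p^*(A),\qquad E_{p^*}|\nabla f|^2\le4p^*(A)e^{-k/8}.$$
The log-Sobolev inequality implies $c_{\rm LS}\mathrm{Var}_{p^*}f\le E_{p^*}|\nabla f|^2$ for Lipschitz $f$. Hence $c_{\rm LS}\le8\lambda^{-1}e^{-k/8}$. ∎

## B Lower bound under coordinate noise (Proof of Theorem 2)

By induction, $\bar g_t$ vanishes on the probes and has opposite entries within each pair. Thus $p[\bar g_t]=\mu$. The vector $E_\mu h-y$ has the same form and satisfies the optimality equation, so $p^*=\mu$.

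Set $\delta=c_2\lambda\Lambda\le10^{-3}$. Since $\Lambda\le1/\lambda\le n\le N$, both $n$ and $N$ are large when $\Lambda$ is large.

**Lemma 3.** *Suppose that $\beta=0$ and every step is $\delta$-accurate. With probability at least $0.9$, there is $t\le N/32$ with $U_t>c_2\Lambda$.*

*Proof.* Put $s=n/N$, $t_1=\lceil N/64\rceil$, $t_2=\lfloor N/32\rfloor$ and $d_t=\hat F_t-y-g_t$. We have $\|d_t\|_\infty\le4$ and
$$\delta^2\le c_2^2\lambda\rho^2=\frac{c_2^2}{N\lambda}\le c_2^2s .$$
Let $\mathbb E_t$ denote expectation conditional on everything before $i_t$ is drawn.

**Step 1: $Q_t$ becomes large.** Denote the members of pair $j$ by $j+$ and $j-$. Let $S_j=g_{j+}+g_{j-}$ and $X=\sum_jS_j^2=(n\lambda)^2Q$, suppressing the time index where possible. Then
$$\mathbb E_t[X_{t+1}-X_t]=\frac1n\sum_j\Big[2sS_j(d_{j+}+d_{j-})+s^2(d_{j+}^2+d_{j-}^2)\Big].$$
Lemma 1(1) gives $|\hat F_{j\pm}|\le|S_j|+\delta$. The labels in a pair cancel, so
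$$|2S_j(d_{j+}+d_{j-})|\le6S_j^2+4\delta|S_j|\le8S_j^2+2\delta^2 .$$
The true means $F_{j+}$ and $F_{j-}$ coincide. Therefore
$$d_{j+}^2+d_{j-}^2\ge|d_{j-}-d_{j+}|-\tfrac12\ge1.3-|g_{j+}|-|g_{j-}| .$$
There are $n/4$ pairs, and $\sum_i|g_{t,i}|\le4st$. For $t<t_2$, we obtain
$$-\frac8NX_t+\frac{s^2}6\le\mathbb E_t[X_{t+1}-X_t]\le\frac8NX_t+9s^2. \tag{8}$$

The upper bound gives $\mathbb EX_t\le Cs^2N$ for $t\le t_2$. An update in pair $j$ changes $X$ by at most $8s|S_j|+16s^2$. Hence
$$\mathbb E(X_{t+1}-X_t)^2\le C(s^2\mathbb EX_t/n+s^4)\le Cs^4N/n .$$

Let $Z_t=(1-8/N)^{-t}X_t$, where the factor lies in $[1,4/3]$ for $t\le t_2$. By (8), $Z_t$ has drift at least $s^2/6$. Its martingale part has variance at most $Cs^4N^2/n$ at time $t_2$. By Doob's inequality, that part stays below $s^2N/768$ in absolute value with probability at least $1-C/n\ge0.95$. On this event,
$$X_t\ge s^2N/1024,\quad\text{equivalently}\quad Q_t\ge\rho^2/1024,\qquad t_1\le t\le t_2. \tag{9}$$

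**Step 2: $U_t$ becomes large.** The increments of $U_t$ are at most $4/(N\lambda)\le4$ in absolute value, and
$$\mathbb E_t[U_{t+1}-U_t]\ge\frac1{N\lambda}\Big[\frac12\big(E_{p[g_t]}H-y_0-\delta\big)-\lambda U_t\Big]. \tag{10}$$
Up to time $t_2$, its martingale part has variance at most $16\rho^2\le16\Lambda$. With probability at least $0.95$, that part stays below $C\sqrt\Lambda$ in absolute value. Assume this event and (9).

Whenever $U_t\le0$, Lemma 1(2) shows that the drift (10) is at least $-c_2\Lambda/(2N)$. Considering the last time up to $t_1$ at which $U_t\ge0$, we obtain
$$U_{t_1}\ge-4-c_2\Lambda-C\sqrt\Lambda .$$
Suppose that $U_t\le c_2\Lambda$ for all $t\le t_2$. For $t_1\le t<t_2$, (9) and Lemma 1(2) make the drift at least $c_1\Lambda/(4N)$. Since $t_2-t_1\ge N/100$ and $c_1=1000c_2$,
$$U_{t_2}\ge2.5c_2\Lambda-c_2\Lambda-4-C\sqrt\Lambda>c_2\Lambda$$
for large $\Lambda$. This is a contradiction. ∎

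Now consider a procedure as in Theorem 2, with tolerance $\delta$, and run it on $\beta=0$. Apply Lemma 3 to the modified process in which every inaccurate estimate is replaced by the exact value. The two processes agree whenever the original is accurate throughout. So with probability at least $0.65$, the original run is accurate and reaches a time with $U_t>c_2\Lambda\ge200k$. At that time its probe estimates are at least $-\delta$, because $H\ge0$ when $\beta=0$.

If the coupled run on $\beta_\zeta$ agrees with this run, it has the same $g_t$ and the same estimates. But its true probe mean is at most $-1/10$ by Lemma 1(3), so it is inaccurate. Lemma 2 now gives
$$0.65-2qe^{-3k/8}\le1/4 .$$
Thus $q\ge e^{3k/8}/5$, which proves Theorem 2. ∎

## C Upper bounds (Proof of Theorem 3 and Corollary 1)

We split the perturbation of the potential into two parts. The first, $W$, is linear in the noise and is controlled separately at each $\theta$. The second, $B$, is controlled uniformly in $\theta$. When the noise is small, we include the linearized response of the dual variables in $W$. This makes the remainder second order, and produces the exponent $5/2$.

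### C.1 Perturbation inequalities

**Lemma 4.** *Let $W,B$ be bounded functions, let $E=E_{\bar p}$, and suppose that $EW=0$. Let $p\propto e^{-W-B}\bar p$ and $W''=W\mathbf 1\{|W|>1/4\}$. Then*
$$E_pB-EB\le\log Ee^{-W}, \tag{11}$$
$$E_pB-EB+E[WB]\le CE[W^4e^{|W|}]+2\|B\|_\infty E|W''|, \tag{12}$$
$$R(p\|\bar p)\le4\|B\|_\infty+\log Ee^{-2W}. \tag{13}$$

*Proof.* Let $p_W\propto e^{-W}\bar p$. Since $\log(dp/dp_W)+B$ is constant, every probability measure $q$ with bounded density relative to $\bar p$ satisfies
$$E_pB-E_qB=\mathrm{KL}(q\|p_W)-\mathrm{KL}(q\|p)-\mathrm{KL}(p\|p_W)\le\mathrm{KL}(q\|p_W). \tag{14}$$
Taking $q=\bar p$ gives (11).

For (12), put $W'=W-W''$ and $V=W'-EW'$. Then $|V|\le1/2$, $EV=0$ and $W-V=W''-EW''$. Take $q=(1-V)\bar p$. The left side of (12) equals
$$E_pB-E_qB+E[(W-V)B],$$
and the last term is at most $2\|B\|_\infty E|W''|$. By (14), it remains to bound
$$\mathrm{KL}(q\|p_W)=E[(1-V)\log(1-V)]-E[VW]+\log Ee^{-W}.$$
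Taylor expansion and $\log x\le x-1$ bound this by
$$\tfrac12E(W-V)^2+\tfrac16E(V^3-W^3)+\tfrac16EV^4+\tfrac1{24}E[W^4e^{|W|}].$$
We have
$$E(W-V)^2\le E(W'')^2,\qquad |V^3-W^3|\le E|W''|+|W''|^3,\qquad EV^4\le16EW^4 .$$
Finally, $|W''|^j\le4^{4-j}W^4$ for $j=1,2,3$. This proves (12).

By Jensen's inequality, the normalizing constant of $p$ is at least $e^{-\|B\|_\infty}$. This gives (13). ∎

Set $\chi=1$ if $\rho\le1/(256\log(2/\lambda))$, and $\chi=0$ otherwise.

**Lemma 5.** *Let $\bar g$ be deterministic, and let $g=\bar g+m+\Delta$ with $m,\Delta$ random. Define*
$$W(\theta)=\frac{\langle m,h(\theta)-F(\bar g)\rangle}\lambda,\qquad G=F(g)-F(\bar g)+\frac{\chi\,\Sigma(\bar g)m}\lambda .$$
*Suppose that, for every $\theta$,*
$$\mathbb Ee^{uW(\theta)}\le e^{128u^2\rho^2} \tag{15}$$
*for all real $u$ if $\chi=0$, and for $|u|\le1/(16\rho)$ if $\chi=1$. Then there is a random variable $Y\ge0$ such that*
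$$\langle\Delta,G\rangle\le Y+\tfrac14\|\Delta\|^2,\qquad \mathbb EY\le C\lambda^2(1+\Lambda^+)^2,\qquad\mathbb E\|G\|^2\le C .$$
*Moreover,*
$$R(p[g]\|p[\bar g])\le4\|\Delta\|/\lambda+\log E_{p[\bar g]}e^{-2W},\qquad \mathbb EE_{p[\bar g]}e^{-2W}\le e^{512\Lambda^+}. \tag{16}$$

*Proof.* Apply Lemma 4 with $\bar p=p[\bar g]$ and $B=\langle\Delta,h\rangle/\lambda$. Then $p=p[g]$, $\|B\|_\infty\le\|\Delta\|/\lambda$ and $\Sigma(\bar g)m/\lambda=E[hW]$. Hence
$$\langle\Delta,G\rangle=\lambda\big(E_pB-EB+\chi E[WB]\big).$$

If $\chi=0$, take $Y=\lambda\log Ee^{-W}\ge0$ and use (11). Jensen's inequality and (15) give $\mathbb EY\le128\lambda\rho^2=128\lambda^2(\Lambda^+)^2$.

If $\chi=1$, (12) and Young's inequality allow
$$Y=C\lambda E[W^4e^{|W|}]+4E(W'')^2 .$$
By (15), $\mathbb Ee^{|W(\theta)|/(16\rho)}\le4$. As $\rho<1/100$, it follows that
$$\mathbb E[W^4e^{|W|}]\le C\rho^4,\qquad\mathbb E(W'')^2\le Ce^{-1/(128\rho)}\le C\lambda^2$$
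at every $\theta$. Integrate over $\bar p$ and use $\lambda\rho^4=\lambda^2(\Lambda^+)^2$.

The bound on $G$ follows from $\|G\|\le2+\chi E|W|$. Finally, (16) follows from (13), (15) and $\rho^2\le\Lambda^+$. ∎

### C.2 Label noise

Let $\xi=y-\mathbb Ey$, let $\bar g$ be the dual optimum for the mean labels, and put
$$m=-(I+\chi\Sigma(\bar g)/\lambda)^{-1}\xi,\qquad\Delta=g^*-\bar g-m .$$
For each $\theta$, we have $W(\theta)=-\langle\xi,v\rangle/\lambda$ for a deterministic vector $v$ with $\|v\|\le2$. Hoeffding's lemma gives (15).

Subtracting the two optimality equations yields $\Delta=G$. Lemma 5 therefore gives $\frac34\|\Delta\|^2\le Y$. Apply Markov's inequality to $Y$ and to $E_{\bar p}e^{-2W}$, and use (16). This proves Theorem 3(a). ∎

### C.3 Coordinate noise

Let $d_t=\hat F_t-y-g_t$. The vectors $\xi_t=g_{t+1}-g_t-d_t/N$ are martingale differences. Define
$$A_t=I-\frac{I+\chi\Sigma(\bar g_t)/\lambda}N,\qquad m_0=0,\qquad m_{t+1}=A_tm_t+\xi_t,\qquad\Delta_t=g_t-\bar g_t-m_t .$$
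The operators $A_t$ are deterministic and satisfy $0\preceq A_t\preceq(1-1/N)I$. Let $W_t,G_t,Y_t$ be the quantities of Lemma 5 at time $t$.

We first verify (15). For fixed $t$ and $\theta$,
$$W_t(\theta)=\frac1\lambda\sum_{j<t}\langle v_j,\xi_j\rangle,\qquad v_j=A_{j+1}\cdots A_{t-1}\big(h(\theta)-F(\bar g_t)\big).$$
The vectors $v_j$ are deterministic, with $\|v_j\|\le2(1-1/N)^{t-1-j}$. Also,
$$\langle v_j,\xi_j\rangle=\frac{v_{j,i_j}d_{j,i_j}-\langle v_j,d_j\rangle}N .$$
This is at most $8\|v_j\|_\infty/N$ in absolute value, and its conditional variance is at most $16\|v_j\|^2/N^2$.

If $\chi=0$, then $\|v_j\|_\infty\le2(1-1/N)^{t-1-j}$, and Hoeffding's lemma gives (15). If $\chi=1$, then $\|v_j\|_\infty\le2\sqrt n$. The increments of $W_t(\theta)$ are thus at most $16\rho$ in absolute value, and their conditional variances sum to at most $64\rho^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ again gives (15).

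Put $b_t=\hat F_t-F(g_t)$, so that $\|b_t\|\le\min\{\delta,2\}$. The definitions give
$$\Delta_{t+1}=(1-1/N)\Delta_t+(G_t+b_t)/N .$$
By Lemma 5, $\langle\Delta_t,G_t+b_t\rangle\le Y_t+\frac12\|\Delta_t\|^2+\delta^2$. Expanding the square, we obtain
$$\|\Delta_{t+1}\|^2\le\Big(1-\frac1N\Big)\|\Delta_t\|^2+\frac2N(Y_t+\delta^2)+\frac{\|G_t+b_t\|^2}{N^2}.$$
Sum over time and use $1/N=\lambda^2\rho^2\le\lambda^2\Lambda^+$. This yields
$$\mathbb E\max_{t\le T}\|\Delta_t\|^2\le C\frac TN\big(\lambda^2(1+\Lambda^+)^2+\delta^2\big).$$
Moreover, $\mathbb E\sum_{t=1}^TE_{p[\bar g_t]}e^{-2W_t}\le Te^{512\Lambda^+}$. Markov's inequality applied to these two bounds, together with (16), proves Theorem 3(b). ∎

### C.4 Proof of Corollary 1

We use Theorem 2.1 of Agapiou et al. (2017): for $|f|\le1$, the self-normalized importance sampling estimate of $E_pf$ from $M$ independent draws of $\nu$ has mean squared error at most $4e^{R(p\|\nu)}/M$. We also use that $\bar p\le K\nu$ implies $e^{R(p\|\nu)}\le Ke^{R(p\|\bar p)}$.

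**Part (a).** Replace $\mu$ by the discrete probability measure that gives the particle $\theta_j$ weight proportional to $(d\mu/d\nu)(\theta_j)$. The resulting mean map $\hat F(g)$ is the self-normalized estimate of $F(g)$. The resulting dual is $1$-strongly concave, and (2) converges to its maximizer $\hat g$ without further queries. Its gradient at $g^*$ is $\hat F(g^*)-F(g^*)$, so
$$\|\hat g-g^*\|\le\|\hat F(g^*)-F(g^*)\| .$$
The particles are independent of the labels. On the event of Theorem 3(a), the conditional mean square of the right side is at most $4Ke^{C(1+\Lambda_n^+)}/M$. Markov's inequality and (1) give the claim.

**Part (b).** Modify the run by replacing every estimate that is not $\delta$-accurate with the exact value. Theorem 3(b) applies to the modified run. Let $R_0$ denote its bound, and note that $\delta/\lambda\le1+\Lambda_N^+$. At a step where the divergence is at most $R_0$, Chebyshev's inequality and a union bound over coordinates show that a replacement has conditional probability at most $4nKe^{R_0}/(M\delta^2)$. The probability that any replacement occurs is therefore at most
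$$0.01+\frac{4nTKe^{R_0}}{M\delta^2}\le0.02 .$$
If none occurs, the modified run coincides with the original one. ∎
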